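# Converse van Trees inequalities: Efficiency theory without differentiability assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Trees bounds for a non-differentiable functional trade the efficiency bound of a smooth surrogate against its approximation error. We study when this trade-off is the true difficulty of estimation, for real functionals and IID observations.

For every prior on the space of distributions, we identify the best van Trees bound. We show that every functional estimable at the root-$n$ rate has an efficient influence function relative to the prior and obeys an almost-everywhere convolution theorem.

For Dirichlet process priors, and for priors that are log-concave in the log-density, such as Gaussian process priors, we prove a converse. The Bayes risk of every square-integrable functional is at most twice the best van Trees bound, at every sample size. Under these priors, every root-$n$ estimable functional can be estimated efficiently and satisfies a Bernstein–von Mises theorem, in probability under the joint law of the parameter and the data.

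Finally, without a prior, we find the exact limiting minimax variance at each fixed bias level above an explicit threshold. This holds for every bounded functional on every model with uniformly integrable densities.

*Keywords:* van Trees inequality, Efficiency theory, Convolution theorem, Non-differentiable functionals, Bias–variance trade-off, Cheeger energy

## 1 Introduction

An efficiency bound has two sides: no estimator beats it, and some estimator attains it. Stein (1956) proposed to compute the bound in a large model as the worst Cramér–Rao bound among its one-dimensional submodels. Semiparametric theory carries out this proposal for pathwise differentiable functionals (Bickel et al., 1993). Attainment is then verified case by case, usually under conditions on a second-order remainder.

Takatsu and Kuchibhotla (2024) extended the first side to non-differentiable functionals. They apply the van Trees inequality to a smooth surrogate and subtract the approximation error. They suggest that the competition between these two terms describes the difficulty of estimation. Their general results are lower bounds, and this manuscript concerns the other side.

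We observe $X_1,\dots,X_n$ IID from $P$ and estimate a real number $\psi(P)$. Given a prior $Q$ for $P$, or a model $\mathcal P$, the Bayes and minimax risks are
$$
r_n(\psi):=\inf_T\int \mathbb E_P|T-\psi(P)|^2\,dQ(P),\qquad 
R_n(\psi):=\inf_T\sup_{P\in\mathcal P}\mathbb E_P|T-\psi(P)|^2 .
$$

### 1.1 Summary of main results

Stein's bound, averaged over $Q$, can be defined without derivatives. We denote it by $\mathcal E(\psi)\in[0,\infty]$; see Definition 1. Theorem 2 shows that, for every prior and every $\psi\in L_2(Q)$, the supremum of all van Trees bounds is
$$
B_n(\psi)=\min_{\phi}\left\{\int(\psi-\phi)^2\,dQ+\frac{\mathcal E(\phi)}{n}\right\}.
$$
The central result, Theorem 3, is a matching upper bound. If $Q$ is a Dirichlet process or is log-concave in the log-density, then
$$
B_n(\psi)\le r_n(\psi)\le 2B_n(\psi)\quad\text{for all }n,\qquad n\,r_n(\psi)\longrightarrow\mathcal E(\psi).
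$$
Nothing is assumed of $\psi$ beyond square integrability, and the model may be infinite-dimensional.

Second, differentiability becomes a conclusion. Suppose that some estimator is root-$n$ consistent at $Q$-almost every $P$, with no uniformity, moments or limit law. For every prior, Theorem 4 produces an efficient influence function $\tilde\psi$ relative to $Q$, and a convolution theorem that is not restricted to regular estimators. For the priors above, Theorem 5 produces an estimator with
$$
\sqrt n\,\{T_n-\psi(P)\}=\frac1{\sqrt n}\sum_{i=1}^n\tilde\psi_P(X_i)+o_{\mathbb P}(1),
$$
where $\mathbb P$ is the joint law of $P$ and the data. In this sense, root-$n$ estimability implies efficient estimability.

Third, we obtain an exact result without a prior. Let $\psi$ be bounded on a model with uniformly integrable densities. Suppose for this summary that the model is weakly closed and $\psi$ is weakly continuous. Theorem 6 gives, for each fixed $\varepsilon>0$,
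$$
\lim_{n\to\infty}\ \inf_{T:\ \sup_P|\mathbb E_PT-\psi(P)|\le\varepsilon}\ \sup_P\,n\operatorname{Var}_P(T)
=\sup_{P,P'}\frac{[\,|\psi(P)-\psi(P')|-2\varepsilon\,]_+^2}{d(P,P')^2}.
$$
Here $d$ is the shortest Fisher length of a submodel joining $P$ to $P'$. Neither convexity of the model nor linearity of the functional is needed.

### 1.2 Motivation

#### 1.2.1 Limitations of classical efficiency theory

Stein's bound need not be attainable, even for smooth functionals (Ritov and Bickel, 1990; Robins and Ritov, 1997). A general converse must therefore give something up. Theorems 3 and 5 keep the mean squared error and give up uniformity in $P$. Theorem 6 keeps uniformity and allows a bias that is not of root-$n$ order.

The classical structure theorems also begin with regularity assumptions. Van der Vaart (1991) derives pathwise differentiability from the existence of a regular estimator, under a joint convergence condition. Le Cam's almost-everywhere convolution theorem removes regularity of the estimator, but assumes a smooth parametric model and a differentiable functional (van der Vaart, 1998, Theorem 8.9). Semiparametric Bernstein–von Mises theorems, such as that of Castillo and Rousseau (2015), assume an expansion of the functional and a compatibility condition on the prior. They hold at a specified true distribution, whereas ours holds for a distribution drawn from the prior.

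#### 1.2.2 Existing bounds and related methods

The van Trees inequality has been developed by Gill and Levit (1995), Gassiat and Stoltz (2024), and Young (2026), among others. For smooth parametric problems, optimization over bias functions goes back at least to Young and Westerberg (1971); see also Ben-Haim and Eldar (2009). Tsang (2020) optimizes over the Gill–Levit family. Theorem 2(i) extends this line of work to arbitrary priors.

Low (1995) found the exact bias–variance trade-off for linear functionals on convex classes in Gaussian noise. His result uses the modulus of continuity, studied for IID models by Donoho and Liu (1991). Derumigny and Schmidt-Hieber (2023) give general lower bounds on the trade-off.

Our tools come from analysis. The quantity $\mathcal E$ is the Cheeger energy of the Hellinger metric, defined through upper gradients (Heinonen and Koskela, 1998; Cheeger, 1999). The agreement between energies defined by curves and by approximation is a known principle; see Ambrosio et al. (2013), Savaré (2022), and, for spaces of measures, Dello Schiavo and Sodini (2025). Lemma 1 in Appendix B is an instance of it. We need an everywhere, prior-free version, and prove it by adapting the infimum-over-paths construction of Eriksson-Bique (2023). Our tangent space follows Bouchitté et al. (1997).

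The upper bound on $r_n$ uses the inequality of Brascamp and Lieb (1976). For Gaussian channels, related connections between conditional variances and functional inequalities appear in Klartag and Putterman (2023) and Li and Zadik (2026). The limit $nr_n\to\mathcal E$ is a statistical analogue of the formula of Bourgain et al. (2001).

**Organization.** Section 2 gives the definitions. Section 3 presents the bounds and their converses, and Section 4 their asymptotic consequences. Section 5 contains applications and Section 6 concluding remarks. All proofs are in the appendices.

**Notation.** We write $[x]_+=\max(x,0)$. The inner product and norm of $L_2(P)$ are $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$. The symbol $\mathbb E_P$ denotes expectation under IID sampling from $P$, while $\mathbb E$ also averages over $P\sim Q$. The empirical distribution is $\widehat P_n$.

## 2 Setup and background

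### 2.1 Preliminaries

The sample space $\mathcal X$ is standard Borel, and $\mathcal M$ is the set of all probability measures on it. We identify $\mathcal X$ with a closed subset of $\{0,1\}^{\mathbb N}$. Let $\mathcal A_k$ be its partition into nonempty cells according to the first $k$ digits. Convergence of all cell probabilities makes $\mathcal M$ a compact metrizable space with the usual Borel $\sigma$-field. A *prior* is any Borel probability measure on $\mathcal M$.

We use twice the Hellinger distance,
$$
D(P,P'):=2\left\{\int(\sqrt{dP}-\sqrt{dP'})^2\right\}^{1/2}.
$$
The total variation distance is at most $D/2$, and $D(P^n,P'^n)\le\sqrt n\,D(P,P')$.

A *submodel* is a $D$-Lipschitz path $\gamma=(P_t)_{0\le t\le1}$ in $\mathcal M$, possibly constant. A Lipschitz path in a Hilbert space is differentiable almost everywhere. Moreover, a two-sided derivative of root densities vanishes where the density does. Hence every submodel is differentiable in quadratic mean at almost every $t$, with a score $g_t$ and Fisher information $\mathcal I(t)=\|g_t\|_{P_t}^2$. For Borel $G:\mathcal M\to[0,\infty]$, put
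$$
\int_\gamma G:=\int_0^1G(P_t)\sqrt{\mathcal I(t)}\,dt,\qquad 0\cdot\infty:=0 .
$$
The *length* of $\gamma$ is $\int_\gamma1$, which is also its length in the metric $D$.

A functional is *smooth* if it has the form $\phi(P)=F(\mathbb E_PS_1,\dots,\mathbb E_PS_m)$, with $F\in C^\infty(\mathbb R^m)$ and bounded statistics $S_j$ of finitely many observations. Its influence function $\dot\phi_P(x)$ is the derivative of $\phi((1-t)P+t\delta_x)$ at $t=0$. Along every submodel,
$$
\phi(P_1)-\phi(P_0)=\int_0^1\langle\dot\phi_{P_t},g_t\rangle_{P_t}\,dt. \tag{1}
$$
If $\phi(P)=\mathbb E_PS(X_1,\dots,X_n)$, then Cauchy–Schwarz and the Hájek projection give
$$
\dot\phi_P(x)=\sum_{i=1}^n\{\mathbb E_P[S\mid X_i=x]-\mathbb E_PS\},\qquad \|\dot\phi_P\|_P^2\le n\operatorname{Var}_P(S). \tag{2}
$$

A *cylinder functional* is a smooth function of $(P(A))_{A\in\mathcal A_k}$ for some $k$. For such a functional, Taylor's formula gives
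$$
\sup_{P\in\mathcal M}\mathbb E_P\Big|\phi(\widehat P_n)-\phi(P)-\frac1n\sum_{i=1}^n\dot\phi_P(X_i)\Big|^2=O(n^{-2}). \tag{3}
$$

### 2.2 Efficiency bounds via parametric paths

**Definition 1 (Energy).** A Borel function $G:\mathcal M\to[0,\infty]$ is an *upper gradient* of $\psi:\mathcal M\to\mathbb R$ if $|\psi(P_1)-\psi(P_0)|\le\int_\gamma G$ for every submodel. The *energy* $\mathcal E(\psi)$ is the infimum of $\int G^2dQ$ over all upper gradients of all Borel functionals that equal $\psi$ $Q$-almost everywhere.

When derivatives exist, the condition says that $G^2$ dominates the Cramér–Rao bound $\{\frac{d}{dt}\psi(P_t)\}^2/\mathcal I(t)$ almost everywhere on each submodel. If $Q$ is carried by a $D$-closed Borel model, only the submodels of that model matter, because we may set $G=\infty$ outside it.

Let $\mathbb H$ be the Hilbert space of measurable functions $(P,x)\mapsto g_P(x)$ such that $\int g_P\,dP=0$ and $\|g\|_Q^2:=\int\|g_P\|_P^2\,dQ<\infty$. We use $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for both $\mathbb H$ and $L_2(Q)$.

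**Definition 2 (van Trees pairs).** A pair $(g,s)\in\mathbb H\times L_2(Q)$ is a *van Trees pair* if $\langle\dot\phi,g\rangle_Q=\langle\phi,s\rangle_Q$ for every smooth $\phi$. The *tangent space* $\mathcal T$ of $Q$ is the closure in $\mathbb H$ of the set of all such $g$. The *best van Trees bound* is
$$
B_n(\psi):=\sup_{(g,s)}\frac{\langle\psi,s\rangle_Q^2}{\|s\|_Q^2+n\|g\|_Q^2},\qquad 0/0:=0,
$$
where the supremum is over all van Trees pairs.

This isolates the integration by parts behind the van Trees inequality. Consider a regular one-parameter model with score $\dot\ell_\theta$ and prior density $q$. The classical inequality corresponds to $(g,s)=(\dot\ell_\theta,-q'/q)$. The augmented inequality of Young (2026) corresponds to $(\alpha\dot\ell_\theta/q,-\alpha'/q)$.

Since $B_n^{1/2}$ is a seminorm bounded by $\|\cdot\|_Q$, we also have
$$
B_n(\psi)\ge[B_n(\phi)^{1/2}-\|\psi-\phi\|_Q]_+^2 .
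$$
Thus $B_n$ already includes the surrogate step of Takatsu and Kuchibhotla (2024).

**Definition 3 (Log-concave priors).** A prior is *log-concave* if it is the law of a random measure that is a limit in probability, in total variation, of random measures of the form
$$
dP_\theta\propto\exp\{\theta^\top e(x)\}\,d\nu(x).
$$
Here $\nu$ is a probability measure, $e:\mathcal X\to\mathbb R^m$ is bounded and measurable, and $\theta$ has a log-concave density on an affine subspace. The dimension $m$, the function $e$ and the law of $\theta$ may vary along the sequence.

Examples are $dP\propto e^f d\nu$ with $f$ a continuous Gaussian process on a compact metric space, or with $f$ a uniformly convergent series of bounded functions with independent Laplace or uniform coefficients.

We use Theorem 4.1 of Brascamp and Lieb (1976) in the following form. Let $\theta$ have density proportional to $e^{-U}$ on $\mathbb R^m$, where $U\in C^2$ has a positive definite Hessian. Then every bounded $F\in C^1$ satisfies
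$$
\operatorname{Var}F(\theta)\le \mathbb E\big[\nabla F^\top(\nabla^2U)^{-1}\nabla F\big]. \tag{4}
$$

## 3 General lower bounds and their converses

### 3.1 A converse to the Cramér–Rao inequality

Suppose that we want an estimator whose mean lies between $a(P)$ and $b(P)$, and whose asymptotic variance is at most $\rho(P)^2/n$. Integrating the Cramér–Rao inequality along a submodel restricts $a$, $b$ and $\rho$. The first theorem shows that, for semicontinuous requirements, there is no other restriction.

**Theorem 1.** *Let $a$ and $-b$ be bounded and upper semicontinuous on $\mathcal M$. Let $\rho:\mathcal M\to(0,\infty]$ be lower semicontinuous. The following are equivalent.*

*(i) Every submodel satisfies $a(P_1)<b(P_0)+\int_\gamma\rho$.*

*(ii) There is a cylinder functional $\phi$ with $a(P)<\phi(P)<b(P)$ and $\|\dot\phi_P\|_P\le\rho(P)$ for all $P\in\mathcal M$.*

By (3), the required estimator is $\phi(\widehat P_n)$.

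### 3.2 The best van Trees bound for an arbitrary prior

**Theorem 2.** *Let $Q$ be any prior and let $\psi\in L_2(Q)$.*

*(i) For every $n\ge1$,*
$$
r_n(\psi)\ge B_n(\psi)=\min_{\phi\in L_2(Q)}\{\|\psi-\phi\|_Q^2+\mathcal E(\phi)/n\}.
$$

*(ii) The sequence $nB_n(\psi)$ increases to $\mathcal E(\psi)$. If $\psi_n\to\psi$ in $L_2(Q)$, then $\liminf nr_n(\psi_n)\ge\mathcal E(\psi)$. For some such sequence, $nr_n(\psi_n)\to\mathcal E(\psi)$.*

*(iii) Suppose $\mathcal E(\psi)<\infty$, as is the case when $\liminf nr_n(\psi)<\infty$. There is a unique $\tilde\psi\in\mathcal T$ such that $\langle\tilde\psi,g\rangle_Q=\langle\psi,s\rangle_Q$ for all van Trees pairs, and $\|\tilde\psi\|_Q^2=\mathcal E(\psi)$. There are also Borel versions of $\psi$ and $\tilde\psi$, and a Borel $G_0\ge0$ with $\int G_0^2dQ<\infty$, such that*
$$
\psi(P_1)-\psi(P_0)=\int_0^1\langle\tilde\psi_{P_t},g_t\rangle_{P_t}\,dt\quad\text{whenever}\quad\int_\gamma G_0<\infty .
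$$

We call $\tilde\psi$ the *efficient influence function* relative to $Q$. The last display is pathwise differentiability along almost every submodel. Indeed, it holds almost surely for any random submodel whose expected length in each set $A$ is at most a constant times $Q(A)$.

By (ii), $\mathcal E(\psi)$ is the largest asymptotic lower bound that survives vanishing perturbations of the functional.

### 3.3 A matching upper bound

**Theorem 3 (Converse van Trees inequality).** *Let $Q$ be a log-concave prior or a Dirichlet process. For every $\psi\in L_2(Q)$ and every $n\ge1$,*
$$
B_n(\psi)\le r_n(\psi)\le\min\{2B_n(\psi),\ \mathcal E(\psi)/n\}.
$$
*Consequently, $nr_n(\psi)\to\mathcal E(\psi)\in[0,\infty]$.*

The bound $2B_n$ remains informative when $\mathcal E(\psi)=\infty$. It then determines the Bayes risk within a factor of two, however slowly that risk decreases.

**Remark 1.** Some condition on $Q$ is necessary. Take $P=N(\theta,1)$ with $\theta$ drawn from the Cantor distribution. The support contains no nonconstant submodel, so $\mathcal E$ and $B_n$ vanish identically. Yet $nr_n(\theta)$ does not tend to zero (Wu and Verdú, 2011).

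## 4 Asymptotic properties

### 4.1 A convolution theorem without regularity

Call a Borel functional *root-$n$ estimable* if there are statistics $T_n$ such that $\sqrt n\{T_n-\psi(P)\}$ is tight under $P$, for $Q$-almost every $P$.

Say that $\psi$ has *$\sigma$-finite energy* if countably many Borel sets $A_j$ cover $Q$-almost all of $\mathcal M$, and $\psi=\psi_j$ on $A_j$ for some $\psi_j\in L_2(Q)$ of finite energy. In this case, put $\tilde\psi=\tilde\psi_j$ on $A_j$ and
$$
\sigma^2(P):=\|\tilde\psi_P\|_P^2,\qquad \Delta_n:=n^{-1/2}\sum_{i=1}^n\tilde\psi_P(X_i).
$$

**Theorem 4.** *Let $Q$ be any prior and let $\psi$ be Borel.*

*(i) If $\psi$ is root-$n$ estimable, then it is $D$-Lipschitz on each of countably many Borel sets that cover $Q$-almost all of $\mathcal M$. Every functional with the latter property has $\sigma$-finite energy.*

*(ii) If $\psi$ has $\sigma$-finite energy, then $\tilde\psi$ is well defined almost everywhere. For all real $a,b$ and bounded Borel $w$,*
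$$
\sup_{|S|\le1}\Big|\mathbb E\Big[S\,w(P)\,e^{-ia\{\sqrt n\psi(P)+\Delta_n\}}\big(e^{ib\Delta_n}-e^{-b^2\sigma^2(P)/2}\big)\Big]\Big|\longrightarrow0, \tag{5}
$$
*where $S$ ranges over complex statistics of $X_1,\dots,X_n$.*

*(iii) Let $\psi$ have $\sigma$-finite energy and let $T_n$ be any estimators. Suppose that, along some subsequence, $\sqrt n\{T_n-\psi(P)\}$ converges in law under $P$ to $L_P$, for $Q$-almost every $P$. Then there are probability measures $M_P$ such that*
$$
L_P=N(0,\sigma^2(P))*M_P\quad\text{for }Q\text{-almost every }P.
$$

The tangent space depends on $Q$ and can be trivial, as in Remark 1. For Gaussian process priors with full support, $\tilde\psi$ is the classical nonparametric influence function whenever the latter exists.

**Proposition 1.** *Let $\mathcal X$ be a compact metric space and let $Q$ be the law of $P_f$, where $dP_f\propto e^fd\nu$. Assume that $f$ is a centered Gaussian element of $C(\mathcal X)$ whose reproducing kernel Hilbert space is dense in $C(\mathcal X)$. Let $\psi$ have $\sigma$-finite energy. Suppose that, for almost every $P=P_f$, there is a mean-zero $\kappa_P\in L_2(P)$ with*
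$$
\frac d{dt}\psi(P_{f+th})\Big|_{t=0}=\langle\kappa_P,h\rangle_P\quad\text{for all }h\in C(\mathcal X).
$$
*Then $\tilde\psi_P=\kappa_P$ for $Q$-almost every $P$.*

### 4.2 Root-$n$ estimability implies efficient estimability

**Theorem 5.** *Let $Q$ be a log-concave prior or a Dirichlet process.*

*(i) For $\psi\in L_2(Q)$, we have $\liminf nr_n(\psi)<\infty$ if and only if $\mathcal E(\psi)<\infty$. In that case the posterior mean $T_n$ satisfies*
$$
\mathbb E\big|\sqrt n\{T_n-\psi(P)\}-\Delta_n\big|^2\longrightarrow0 .
$$

*(ii) Let $\psi$ have $\sigma$-finite energy; in particular, it may be any root-$n$ estimable functional. There are statistics $T_n$ such that $\sqrt n\{T_n-\psi(P)\}-\Delta_n\to0$ in $\mathbb P$-probability. Moreover, the posterior law of $\sqrt n(\psi-T_n)$ converges weakly to $N(0,\sigma^2(P))$ in $\mathbb P$-probability, where $P$ is the distribution that generated the data.*

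For these priors, a linear Hellinger modulus of continuity is therefore enough for efficient estimation. No remainder condition or rate of nuisance estimation is required.

### 4.3 The exact minimax trade-off between bias and variance

Let $\mathcal P$ be a set of densities that is uniformly integrable with respect to a probability measure $\nu$. Let $\psi:\mathcal P\to\mathbb R$ be bounded. Give $L_1(\nu)$ its weak topology. Let $K$ be the closure of $\mathcal P$, and let $\Gamma\subset K\times\mathbb R$ be the closure of the graph of $\psi$.

For $P,P'\in K$, let $d(P,P')\in[0,\infty]$ be the infimum of the lengths of submodels in $K$ that join them. Define
$$
v(\varepsilon):=\sup_{(P,y),(P',y')\in\Gamma}\frac{[\,|y-y'|-2\varepsilon\,]_+}{d(P,P')},\qquad
\varepsilon_0:=\sup_{(P,y),(P,y')\in\Gamma}\frac{|y-y'|}2 .
$$
Here $0/0=0$, and a positive number divided by zero is $\infty$. We compare $v$ with the smallest worst-case variance under a bias constraint,
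$$
V_n(\varepsilon):=\inf\Big\{\sup_{P\in\mathcal P}n\operatorname{Var}_P(T):\ \sup_{P\in\mathcal P}|\mathbb E_PT-\psi(P)|\le\varepsilon\Big\}.
$$

**Theorem 6.** *Let $\mathcal P$ be uniformly integrable and let $\psi$ be bounded. Then $V_n(\varepsilon)\ge v(\varepsilon)^2$ for all $n\ge1$ and $\varepsilon\ge0$. For each fixed $\varepsilon>\varepsilon_0$,*
$$
\lim_{n\to\infty}V_n(\varepsilon)
=\lim_{n\to\infty}\ \inf_{\phi:\ \sup_{\mathcal P}|\phi-\psi|\le\varepsilon}nR_n(\phi)
=v(\varepsilon)^2<\infty .
$$

For $\varepsilon<\varepsilon_0$ we have $v(\varepsilon)=\infty$. The middle expression is the minimax constant of the best surrogate with approximation error at most $\varepsilon$.

If $\varepsilon_0=0$, we may let $\varepsilon$ decrease slowly with $n$. The smallest limiting worst-case variance among estimators with uniformly vanishing bias is then $v(0)^2$. This is Stein's bound, computed in the closure of the model.

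**Corollary 6.1.** *In the setting of Theorem 6, put*
$$
\tau_n:=\sup_{(P,y),(P',y')\in\Gamma}\frac{|y-y'|}{2+\sqrt n\,d(P,P')}.
$$
*Then $R_n(\psi)\ge\tau_n^2$ and $R_n(\psi)\to\varepsilon_0^2$. If $\mathcal P$ and $\psi$ are Borel, every prior on $\mathcal P$ satisfies $B_n(\psi)\le2\tau_n^2$. Every log-concave prior on $\mathcal P$ then satisfies $r_n(\psi)\le4\tau_n^2$.*

The limit $\varepsilon_0^2$ measures ill-posedness exactly, in the spirit of Le Cam and Schwartz (1960). The last two statements delimit the method. In any dimension, no van Trees bound exceeds twice the bound $\tau_n^2$ obtained from single submodels.

## 5 Applications

### 5.1 Functionals of a rough density

**Example 1.** Let $P$ have a density $p\propto e^f$ on $[0,1]$, with $f$ as in Proposition 1. The functional $\psi(P)=\int p^2$ is $D$-Lipschitz on each set $\{p\le m\}$. Theorem 5(ii) and Proposition 1 give an efficient estimator, in $\mathbb P$-probability, with influence function $2(p-\int p^2)$. This holds however rough the continuous paths of $f$ are.

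In contrast, the minimax rate over a Hölder ball of smoothness below $1/4$ is slower than root-$n$ (Bickel and Ritov, 1988). On such a ball, $\tau_n^2=O(1/n)$. By Corollary 6.1, neither a van Trees bound nor a log-concave prior can establish the slower rate, even if the prior depends on $n$.

**Example 2.** Observe $(W,A,Y)\in[0,1]^k\times\{0,1\}^2$. The value of the optimal treatment rule is
$$
\psi(P)=\mathbb E_P\max_{a\in\{0,1\}}\mathbb E_P[Y\mid A=a,W].
$$
It is not pathwise differentiable at every law (Luedtke and van der Laan, 2016). On $\{1/m\le p\le m\}$, it is the integral over $w$ of a Lipschitz function of the four values $p(w,a,y)$. It is therefore $D$-Lipschitz there. Theorem 5(ii) applies under every continuous Gaussian process prior on the joint log-density, without a margin condition.

### 5.2 A non-differentiable transformation of a normal mean

**Example 3.** Takatsu and Kuchibhotla (2024) consider $\psi(\theta)=[\theta]_+^\alpha$. Take $0<\alpha<1$ and the model $\{N(\theta,1):|\theta|\le\delta\}$. Then $d=|\theta-\theta'|$, $\varepsilon_0=0$ and $v(\varepsilon)=\sup_{0<t\le\delta}[t^\alpha-2\varepsilon]_+/t$. Hence
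$$
\lim_{n\to\infty}V_n(\varepsilon)=\alpha^2\Big(\frac{1-\alpha}{2\varepsilon}\Big)^{2(1-\alpha)/\alpha}\quad\text{for }0<2\varepsilon\le(1-\alpha)\delta^\alpha .
$$

### 5.3 A model whose closure determines the constant

**Example 4.** This example is in the spirit of Robins and Ritov (1997). Let $W$ be uniform on $[0,1]$, and let $A$ be an independent Bernoulli variable with known mean $\pi>0$. Let $Y=m(W)$ for an unknown measurable $m:[0,1]\to\{0,1\}$. We observe $(W,A,AY)$ and estimate $\psi=\int m$.

Here $D^2=8\pi\int|m-m'|$. Along a submodel, $\int|m_s-m_t|=O(|s-t|^2)$, so every submodel of $\mathcal P$ is constant. Stein's bound computed in $\mathcal P$ is thus zero.

The closure $K$ contains the laws under which $Y$ is Bernoulli$(t)$ and independent of $(W,A)$. Their Fisher information is $\pi/\{t(1-t)\}$. Corollary 6.1, applied near $t=1/2$, gives $\liminf nR_n(\psi)\ge1/(4\pi)$.

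The unbiased estimator $1/2+(n\pi)^{-1}\sum_iA_i(Y_i-1/2)$ has variance at most $1/(4\pi n)$. Therefore $nR_n(\psi)\to1/(4\pi)$, and the closure in Theorem 6 cannot be omitted.

## 6 Concluding remarks

The trade-off between surrogate efficiency and approximation error determines the Bayes risk within a factor of two under log-concave and Dirichlet priors. For uniformly integrable models and bounded functionals, it also determines the limiting minimax variance at each fixed bias above $\varepsilon_0$.

The results have three limits. First, the estimators in Theorem 5 depend on the prior, and their efficiency is not uniform in $P$. Example 1 shows that uniformity is impossible in general. We have also not proved efficiency at almost every $P$ along the full sequence of sample sizes.

Second, Theorem 6 gives no rate at which $\varepsilon$ may decrease. It therefore does not determine the rate of the minimax mean squared error in general.

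Third, an irregular model such as $\mathrm{Unif}(0,\theta)$ contains no nonconstant submodel in our sense. Its root-$n$ efficiency bound is zero, and constants at its faster rate require other methods.

## Appendix A. Proof of Theorem 1

Statement (ii) implies (i) by (1). Assume (i).

**Finite-dimensional approximation.** Put $u_k(P)=(2\sqrt{P(A)})_{A\in\mathcal A_k}$. Its range $\Sigma_k$ is the nonnegative part of the Euclidean sphere of radius 2. Since the partitions refine and generate the $\sigma$-field,
$$
\|u_k(P)-u_k(P')\|\uparrow D(P,P'). \tag{6}
$$
In particular, $D$ is lower semicontinuous on $\mathcal M\times\mathcal M$. Define
$$
\rho_k(P):=(1-2^{-k})\inf_{P'}\big\{\min(\rho(P'),k)+k\|u_k(P)-u_k(P')\|\big\}.
$$
This is a continuous function of $u_k(P)$, so we also regard it as a function on $\Sigma_k$. The sequence $\rho_k$ increases, and $\rho_k\le(1-2^{-k})\rho$. Compactness gives $\min\rho>0$, and hence $\min\rho_1>0$.

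Moreover, $\rho_k\uparrow\rho$. Indeed, if $\rho_k(P)$ stays bounded, then near-minimizers $P'_k$ converge to $P$, and lower semicontinuity of $\rho$ applies.

Let $d_k(z,z')$ be the infimum of the line integral of $\rho_k$ over rectifiable curves in $\Sigma_k$ from $z$ to $z'$. Set
$$
F_k(z):=\inf_{P\in\mathcal M}\{b(P)+d_k(u_k(P),z)\}.
$$
Then $F_k(u_k(P))\le b(P)$ and $|F_k(z)-F_k(z')|\le d_k(z,z')$.

**Compactness.** We claim that, for some $k$,
$$
F_k(u_k(P))\ge a(P)+1/k\quad\text{for all }P. \tag{7}
$$
Otherwise, for every $k$ there are $P^{(k)}_0,P^{(k)}_1$ and a curve $c_k$ in $\Sigma_k$ joining their images, such that
$$
b(P^{(k)}_0)+\int_{c_k}\rho_k<a(P^{(k)}_1)+1/k. \tag{8}
$$
The lengths $\ell_k$ of these curves are bounded, because $a,b$ are bounded and $\rho_k\ge\min\rho_1$. Parametrize $c_k$ on $[0,1]$ at constant speed. Choose any $P^{(k)}_t$ with $u_k(P^{(k)}_t)=c_k(t)$, keeping the given endpoints.

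For $j\le k$, the path $t\mapsto u_j(P^{(k)}_t)$ is $\ell_k$-Lipschitz by (6). Arzelà–Ascoli and a diagonal argument give a subsequence along which $\ell_k\to\ell$ and these paths converge uniformly for each $j$.

Since $\mathcal M$ is compact and the $u_j$ separate points, $P^{(k)}_t$ converges to some $P_t$ for every $t$. By (6), $\gamma=(P_t)$ is a submodel with $\sqrt{\mathcal I(t)}\le\ell$. For each $j$,
$$
\int_\gamma\rho_j\le\ell\int_0^1\rho_j(P_t)\,dt=\lim_k\ell_k\int_0^1\rho_j(P^{(k)}_t)\,dt\le\liminf_k\int_{c_k}\rho_k .
$$
Let $j\to\infty$, and use the semicontinuity of $a$ and $b$ in (8). This gives $b(P_0)+\int_\gamma\rho\le a(P_1)$, which contradicts (i).

**Smoothing.** Fix $k$ satisfying (7). On the open positive orthant, put $F(z)=F_k(2z/\|z\|)$. This function is locally Lipschitz, and almost everywhere
$$
\|\nabla F(z)\|\le\frac2{\|z\|}\,\rho_k\Big(\frac{2z}{\|z\|}\Big).
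$$
Let $F^\eta$ be its convolution with a smooth probability density supported in the ball of radius $\sqrt\eta$. Define
$$
z^\eta(P):=\big(2\sqrt{P(A)+\eta}\big)_{A\in\mathcal A_k},\qquad \phi(P):=F^\eta(z^\eta(P))-\frac1{2k}.
$$
The convolution involves only points of the open orthant. The resulting function of the cell probabilities is smooth on a neighborhood of the simplex, so $\phi$ is a cylinder functional.

As $\eta\to0$, $\phi$ converges uniformly to $F_k\circ u_k-1/(2k)$. Thus $a<\phi<b$ for small $\eta$. Finally, bounding a variance by a second moment gives
$$
\|\dot\phi_P\|_P^2\le\sum_A\frac{P(A)}{P(A)+\eta}\{\partial_AF^\eta(z^\eta(P))\}^2\le\{\rho_k(P)+o(1)\}^2,
$$
uniformly in $P$. For small $\eta$, the right side is at most $\{\rho_k(P)/(1-2^{-k})\}^2\le\rho(P)^2$. ∎

## Appendix B. Proof of Theorem 2

Let $\mathcal G$ be the closure in $L_2(Q)\times\mathbb H$ of the linear space $\{(\phi,\dot\phi):\phi\text{ smooth}\}$. Taking orthogonal complements twice shows that
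$$
(\psi,h)\in\mathcal G\iff\langle h,g\rangle_Q=\langle\psi,s\rangle_Q\ \text{ for all van Trees pairs}. \tag{9}
$$
If such an $h$ exists, its projection $\tilde\psi$ onto $\mathcal T$ is the only solution in $\mathcal T$. It is also the solution of least norm, and it depends linearly on $\psi$.

**Lemma 1.** *For $\psi\in L_2(Q)$, we have $\mathcal E(\psi)=\min\{\|h\|_Q^2:(\psi,h)\in\mathcal G\}$, with $\min\emptyset=\infty$. If this is finite, there are cylinder functionals $\phi_j\to\psi$ in $L_2(Q)$ with $\limsup\|\dot\phi_j\|_Q^2\le\mathcal E(\psi)$.*

*Proof.* First let $G\in L_2(Q)$ be an upper gradient of a Borel version of $\psi$. Let $\psi_M$ be this version truncated to $[-M,M]$. It has the same upper gradient.

Fix $\eta>0$. The Vitali–Carathéodory theorem gives a positive lower semicontinuous $\rho\ge G$ with $\int\rho^2dQ\le\int G^2dQ+\eta$. Lusin's theorem gives a compact $C$ with $Q(C)\ge1-\eta$ on which $\psi_M$ is continuous. Put
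$$
(a,b)=(\psi_M-\eta,\ \psi_M+\eta)\ \text{ on }C,\qquad (a,b)=(-M-\eta,\ M+\eta)\ \text{ off }C .
$$
These functions have the semicontinuity required in Theorem 1. If both endpoints of a submodel lie in $C$, condition (i) follows from the upper gradient inequality. Otherwise $a(P_1)<b(P_0)$ holds directly.

Theorem 1 therefore gives a cylinder functional with
$$
\|\phi-\psi_M\|_Q^2\le\eta^2+(2M+\eta)^2\eta,\qquad\|\dot\phi\|_Q^2\le\int G^2dQ+\eta .
$$
Let $\eta\to0$, then $M\to\infty$, and optimize over $G$ and the version of $\psi$. This produces the sequence $\phi_j$. Any weak limit point $h$ of $\dot\phi_j$ satisfies $(\psi,h)\in\mathcal G$ and $\|h\|_Q^2\le\mathcal E(\psi)$.

Conversely, let $(\psi,h)\in\mathcal G$. Choose smooth $\phi_j$ with $\dot\phi_j\to h$ in $\mathbb H$, $\phi_j\to\psi$ almost everywhere, and $\sum_j\|\dot\phi_{j+1}-\dot\phi_j\|_Q\le\eta$. Let $C'$ be the Borel set on which $\phi_j$ has a finite limit. Take this limit as the version of $\psi$ on $C'$, and take zero elsewhere. Put
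$$
G_0(P):=\|\dot\phi_{1,P}\|_P+\sum_j\|\dot\phi_{j+1,P}-\dot\phi_{j,P}\|_P\ \text{ on }C',\qquad G_0:=\infty\ \text{ off }C' .
$$
Then $\|G_0\|_Q\le\|h\|_Q+2\eta$. Where $G_0(P)<\infty$, the functions $\dot\phi_{j,P}$ converge $P$-almost surely and in $L_2(P)$. Their limit defines a Borel version of $h$, with $\|h_P\|_P\le G_0(P)$.

Let $\gamma$ be a nonconstant submodel with $\int_\gamma G_0<\infty$. By (1) and dominated convergence,
$$
\phi_j(P_t)-\phi_j(P_0)\longrightarrow\int_0^t\langle h_{P_u},g_u\rangle_{P_u}\,du\quad\text{for every }t .
$$
The submodel meets $C'$, since $G_0$ is finite somewhere on it. The display then shows that it lies in $C'$, and that (1) holds for $(\psi,h)$. Thus $G_0$ is an upper gradient, and $\mathcal E(\psi)\le(\|h\|_Q+2\eta)^2$. ∎

Part (iii) of Theorem 2 follows from (9), Lemma 1, and the last argument with $h=\tilde\psi$.

**Proof of (i).** Give $L_2(Q)\times\mathbb H$ the squared norm $\|\phi\|_Q^2+\|h\|_Q^2/n$. The orthogonal complement of $\mathcal G$ consists of the vectors $(s,-ng)$, where $(g,s)$ is a van Trees pair. Such a vector has squared norm $\|s\|_Q^2+n\|g\|_Q^2$.

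Hence $B_n(\psi)$ is the squared distance from $(\psi,0)$ to $\mathcal G$. By Lemma 1, this distance is the stated minimum.

For a bounded statistic $T$, the functional $\phi(P)=\mathbb E_PT$ is smooth. By (2),
$$
\mathbb E|T-\psi|^2\ge\|\phi-\psi\|_Q^2+\|\dot\phi\|_Q^2/n\ge B_n(\psi).
$$
Truncation extends the inequality to every $T$ of finite Bayes risk.

**Proof of (ii).** The energy is lower semicontinuous on $L_2(Q)$, by Lemma 1 and weak closedness of $\mathcal G$. The sequence
$$
nB_n(\psi)=\min_\phi\{n\|\psi-\phi\|_Q^2+\mathcal E(\phi)\}
$$
increases and is at most $\mathcal E(\psi)$. If it is bounded, its minimizers converge to $\psi$, so its limit is at least $\mathcal E(\psi)$. This proves the first assertion.

If $\psi_n\to\psi$ and $n\ge m$, then $nr_n(\psi_n)\ge mB_m(\psi_n)$, and the right side tends to $mB_m(\psi)$. Letting $m\to\infty$ proves the lower bound.

For attainment, take $\psi_n=\psi$ if $\mathcal E(\psi)=\infty$. Otherwise use the cylinder functionals of Lemma 1. By (3), $\limsup_nnr_n(\phi_j)\le\|\dot\phi_j\|_Q^2$. Take $\psi_n=\phi_{j(n)}$, with $j(n)\to\infty$ sufficiently slowly. ∎

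## Appendix C. Proof of Theorem 3

We first prove that every cylinder functional satisfies
$$
r_n(\phi)\le\|\dot\phi\|_Q^2/n. \tag{10}
$$

**Stability.** Suppose that random measures $P^{(m)}$ converge to $P$ in probability, in total variation, and that (10) holds for the law of each $P^{(m)}$. The functions $\phi(P)$ and $\|\dot\phi_P\|_P^2$ are bounded and continuous. It suffices to consider estimators with $|T|\le\sup|\phi|$. Uniformly over these estimators,
$$
\big|\mathbb E_{P^{(m)}}|T-\phi(P^{(m)})|^2-\mathbb E_P|T-\phi(P)|^2\big|
$$
is bounded and tends to zero in probability. Both sides of (10) therefore converge, and (10) holds for the law of $P$.

**Exponential families.** It is now enough to treat $dP_\theta=\exp\{\theta^\top e-\Lambda(\theta)\}d\nu$ with $\theta$ log-concave.

Linear images and convolutions preserve log-concavity, by Prékopa's theorem. We may thus remove the directions in which $\theta^\top e$ is almost surely constant, and then pass to the affine hull of the support. Unless the prior is a point mass, in which case (10) is trivial, $\theta$ then has a density on $\mathbb R^m$ and $\nabla^2\Lambda(\theta)=\operatorname{Cov}_\theta(e)$ is positive definite. By adding a vanishing Gaussian perturbation and using stability, we may assume that this density is $e^{-U}$ with $U$ smooth and convex.

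The negative log posterior is, up to a constant,
$$
U(\theta)+n\Lambda(\theta)-\theta^\top\sum_ie(X_i).
$$
Its Hessian is at least $n\operatorname{Cov}_\theta(e)$, whatever the data are.

For $F(\theta)=\phi(P_\theta)$, we have $\nabla F=\operatorname{Cov}_\theta(e,\dot\phi_{P_\theta})$. Hence $\nabla F^\top\operatorname{Cov}_\theta(e)^{-1}\nabla F$ is the squared norm of the projection of $\dot\phi_{P_\theta}$ onto the span of the scores. By (4),
$$
\operatorname{Var}\{\phi(P)\mid X_1,\dots,X_n\}\le\frac1n\,\mathbb E\big[\|\dot\phi_P\|_P^2\mid X_1,\dots,X_n\big].
$$
Taking expectations proves (10) for log-concave priors.

**Dirichlet processes.** Let $\phi$ depend on $\mathcal A_k$. Recording only the cell of each observation can only increase the Bayes risk, and it leaves $\|\dot\phi_P\|_P$ unchanged.

Remove the cells of zero base measure. The remaining cell probabilities have a Dirichlet$(\alpha_1,\dots,\alpha_N)$ law. In the natural parameters $\theta_j=\log(p_j/p_N)$, its density is proportional to
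$$
\exp\Big\{\sum_{j<N}\alpha_j\theta_j-\Big(\sum_{j\le N}\alpha_j\Big)\log\Big(1+\sum_{j<N}e^{\theta_j}\Big)\Big\}.
$$
This density is log-concave, so (10) holds.

**General functionals.** We have $r_n(\psi)=\mathbb E|\psi-\mathbb E[\psi\mid X_1,\dots,X_n]|^2$. Thus $r_n^{1/2}$ is a seminorm bounded by $\|\cdot\|_Q$. Lemma 1 and (10) give $r_n(\phi)\le\mathcal E(\phi)/n$ for every $\phi\in L_2(Q)$.

For the minimizer $\phi$ in Theorem 2(i), it follows that
$$
r_n(\psi)\le\big\{\|\psi-\phi\|_Q+\sqrt{\mathcal E(\phi)/n}\big\}^2\le2B_n(\psi).
$$
The limit follows from $nB_n\le nr_n\le\mathcal E$ and Theorem 2(ii). ∎

## Appendix D. Proofs of Theorem 4 and Proposition 1

### D.1 Proof of Theorem 4(i)

The Borel sets
$$
A_m:=\big\{P:\ |\psi(P)|\le m,\ \ P^n(\sqrt n|T_n-\psi(P)|>m)\le1/8\ \text{ for all }n\big\}
$$
cover $Q$-almost all of $\mathcal M$. Let $P,P'\in A_m$ with $0<D=D(P,P')\le1$, and take $n=\lfloor D^{-2}\rfloor$. The total variation distance between $P^n$ and $P'^n$ is at most $1/2$.

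Under $P^n$, the events $\{\sqrt n|T_n-\psi(P)|\le m\}$ and $\{\sqrt n|T_n-\psi(P')|\le m\}$ have probabilities at least $7/8$ and $3/8$. They intersect, so
$$
|\psi(P)-\psi(P')|\le2m/\sqrt n\le3mD .
$$
The final bound is immediate when $D>1$.

Now suppose that $\psi$ is $L$-Lipschitz on a Borel set. By Lusin's theorem, almost all of this set is covered by countably many compact subsets $C$ on which $\psi$ is continuous. The function
$$
\psi_C(P):=\min_{P'\in C}\{\psi(P')+L\,D(P,P')\}
$$
is bounded, lower semicontinuous and $L$-Lipschitz, and it agrees with $\psi$ on $C$. The constant $L$ is an upper gradient, so $\mathcal E(\psi_C)\le L^2$. ∎

### D.2 Proof of Theorem 4(ii)

First suppose that $\psi\in L_2(Q)$ has finite energy. For $g\in\mathbb H$ and smooth $u$, write
$$
\Delta_n(g):=n^{-1/2}\sum_ig_P(X_i),\qquad\partial_gu:=\langle\dot u_P,g_P\rangle_P .
$$
Note that $\mathbb E\Delta_n(g)^2=\|g\|_Q^2$ for every $n$.

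**Integration by parts.** Let $(g,s)$ be a van Trees pair. Apply its defining identity to the smooth functional $u(P)\mathbb E_PS$. The product rule and (2) give
$$
\mathbb E\big[S\{u\,\Delta_n(g)+n^{-1/2}\partial_gu\}\big]=n^{-1/2}\,\mathbb E[Sus]. \tag{11}
$$
This extends to complex $u$ and $S$. By summing over the cells of $\mathcal A_k^n$, it also extends to functions $u$ that depend on the cells of the observations.

Consider fields of the form
$$
h_P(x)=\sum_{A\in\mathcal A_k}h_A(P)\{1_A(x)-P(A)\},
$$
with cylinder functionals $h_A$. These fields are dense in $\mathbb H$. Indeed, their uncentered versions are dense in $C(\mathcal M\times\mathcal X)$ by Stone–Weierstrass, and centering is the orthogonal projection onto $\mathbb H$.

With the observations held fixed,
$$
n^{-1/2}\partial_g\Delta_n(h)=-\langle h,g\rangle_P+\sum_A(\partial_gh_A)\{\widehat P_n(A)-P(A)\}.
$$
The last sum is $O(n^{-1/2})$ in $L_1(\mathbb P)$, because $|\partial_gh_A|$ is at most a constant times $\|g_P\|_P$.

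Let $w$ be a cylinder functional, let $\phi$ be smooth, and let $c\in\mathbb R$. Use $u=w\exp\{-ia\sqrt n\phi+ic\Delta_n(h)\}$ in (11). This gives
$$
\mathbb E\big[Su\{\Delta_n(g)-i\langle a\dot\phi+ch,g\rangle_P\}\big]=O(n^{-1/2}),
$$
with a constant that does not depend on $\phi$ or on $S$ with $|S|\le1$. For fixed $n$, let $(\phi,\dot\phi)\to(\psi,\tilde\psi)$ in $\mathcal G$. We obtain
$$
\sup_{|S|\le1}\Big|\mathbb E\Big[Sw\,e^{-ia\sqrt n\psi+ic\Delta_n(h)}\{\Delta_n(g)-i\langle a\tilde\psi+ch,g\rangle_P\}\Big]\Big|\longrightarrow0. \tag{12}
$$

**Approximation.** The expectation in (12) is linear in $g$ and bounded by a constant times $\|g\|_Q$, uniformly in $n$ and $S$. Hence (12) holds for all $g\in\mathcal T$.

The factor in braces is uniformly integrable over $n$. Also,
$$
|e^{ic\Delta_n(h)}-e^{ic\Delta_n(h')}|\le\min\{2,\ |c|\,|\Delta_n(h-h')|\}.
$$
Thus (12) extends to every $h\in\mathbb H$. It extends in the same way to bounded Borel $w$, by approximation in $Q$-probability with uniformly bounded cylinder functionals. In particular, we may take $g=h=\tilde\psi$.

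**Integration.** For $t$ between $0$ and $b$, define $w_t=w\,e^{(t^2-b^2)\sigma^2/2}$ and
$$
f_n(t):=\mathbb E\big[Sw_t\,e^{-ia\sqrt n\psi+i(t-a)\Delta_n}\big].
$$
The expectation in (5) is $f_n(b)-f_n(0)$. We have $|w_t|\le|w|$ and
$$
f_n'(t)=i\,\mathbb E\big[Sw_t\,e^{-ia\sqrt n\psi+i(t-a)\Delta_n}(\Delta_n-it\sigma^2)\big].
$$
By (12) with $c=t-a$, $\sup_S|f_n'(t)|\to0$ for each $t$. These suprema are bounded uniformly in $n$ and $t$. Dominated convergence proves (5).

**Localization.** Suppose that a functional of finite energy vanishes on $A$. Apply (5) to it with $S=1$, $w=1_A$ and $a=b=1$. Taking real parts gives $\int_A(1-e^{-\sigma^2/2})\,dQ=0$. Its efficient influence function therefore vanishes almost everywhere on $A$.

By linearity, $\tilde\psi$ is well defined for functionals of $\sigma$-finite energy. For such a functional, make the sets $A_j$ disjoint, apply (5) to $\psi_j$ with weight $w1_{A_j}$, and sum over $j$. The $j$th term is at most $2Q(A_j)\sup|w|$, so dominated convergence applies. ∎

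### D.3 Proof of Theorem 4(iii)

Put $Z_n=\sqrt n\{T_n-\psi(P)\}-\Delta_n$. The triples $(P,Z_n,\Delta_n)$ are tight along the given subsequence. Pass to a further subsequence converging in law to $(P,Z,\Delta)$.

The first marginal is always $Q$. Convergence therefore persists when a bounded continuous test function is multiplied by a bounded Borel function of $P$. Using $S=e^{ia\sqrt nT_n}$ in (5) gives
$$
\mathbb E\big[w(P)e^{iaZ}\{e^{ib\Delta}-e^{-b^2\sigma^2(P)/2}\}\big]=0\quad\text{for all }a,b,w .
$$
Conditionally on $P$, the variable $\Delta$ is thus $N(0,\sigma^2(P))$ and independent of $Z$. The conditional law of $Z+\Delta$ is $L_P$. ∎

### D.4 Proof of Proposition 1

Fix $h$ in the reproducing kernel Hilbert space. The Cameron–Martin formula gives
$$
\mathbb E|F(f+uh)|\le C_h\{\mathbb EF(f)^2\}^{1/2}\quad\text{for }|u|\le1 .
$$
Approximation by bounded continuous functions then shows that $u\mapsto F(f+uh)$ is continuous in $L_1$, for every square-integrable $F$.

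Apply (1) along $u\mapsto P_{f+uh}$ and pass to the limit in $\mathcal G$. For each $|t|\le1$, almost surely,
$$
\psi_j(P_{f+th})-\psi_j(P_f)=\int_0^t\langle\tilde\psi_j,h\rangle_{P_{f+uh}}\,du .
$$
Also, $1_{A_j}(P_{f+th})\to1_{A_j}(P_f)$ in probability as $t\to0$. Hence the difference quotient of $\psi$ converges in probability to $\langle\tilde\psi_P,h\rangle_P$. By assumption, it converges almost surely to $\langle\kappa_P,h\rangle_P$.

The two limits agree almost surely. Applying this to a countable set of $h$ that is dense in $C(\mathcal X)$ proves the claim. ∎

## Appendix E. Proof of Theorem 5

**Proof of (i).** The equivalence follows from Theorem 3. Suppose $\mathcal E(\psi)<\infty$ and put $Y_n=\sqrt n\{T_n-\psi(P)\}$. Then $\mathbb EY_n^2\to\|\tilde\psi\|_Q^2$.

Identity (11) with $u=1$ extends to square-integrable statistics. For every van Trees pair, it gives
$$
\mathbb E[Y_n\Delta_n(g)]=\mathbb E[T_ns]\longrightarrow\langle\psi,s\rangle_Q=\langle\tilde\psi,g\rangle_Q .
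$$
Since $Y_n$ is bounded in $L_2$, the convergence of $\mathbb E[Y_n\Delta_n(g)]$ to $\langle\tilde\psi,g\rangle_Q$ extends to $g=\tilde\psi\in\mathcal T$. Expanding the square gives $\mathbb E(Y_n-\Delta_n)^2\to0$.

**Proof of (ii).** Make the sets $A_j$ disjoint, and let $J$ be the index with $P\in A_J$. The measure $P$ is almost surely a function of the infinite sequence of observations. By martingale convergence, a posterior mode $J_n$ of $J$ satisfies $\mathbb P(J_n=J)\to1$.

Let $T_{n,j}$ be the posterior mean of $\psi_j$, and put $T_n=T_{n,J_n}$. Part (i), applied to each $\psi_j$, shows that $Y_n-\Delta_n\to0$ in probability.

Next apply (5) with $a=0$ and $w=1$. It says that
$$
\mathbb E\big[e^{ib\Delta_n}-e^{-b^2\sigma^2(P)/2}\mid X_1,\dots,X_n\big]\longrightarrow0\quad\text{in }L_1 .
$$
We may replace $\Delta_n$ by $Y_n$. Martingale convergence then gives, for every $b$,
$$
\mathbb E\big[e^{ibY_n}\mid X_1,\dots,X_n\big]\longrightarrow e^{-b^2\sigma^2(P)/2}\quad\text{in }L_1 .
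$$
Integrate the $L_1$ error over $b$ against a Gaussian density. Every subsequence then has a further subsequence along which, almost surely, the characteristic functions converge for almost every $b$. Lévy's continuity theorem, for which almost every $b$ suffices, gives weak convergence along that subsequence. The limit is symmetric, so the same conclusion holds for $-Y_n$. ∎

## Appendix F. Proofs of Theorem 6 and Corollary 6.1

By the Dunford–Pettis theorem, $K$ is weakly compact. Its inclusion in $\mathcal M$ is continuous and injective, so the two topologies agree on $K$. In particular, $\Gamma$ is compact and metrizable.

**Lower bound.** Let $T$ have absolute bias at most $\varepsilon$ and variance at most $\beta^2<\infty$ on $\mathcal P$. For $(P,y)\in\Gamma$, choose $P_j\in\mathcal P$ with $(P_j,\psi(P_j))\to(P,y)$.

The densities of $P_j^n$ are uniformly integrable, and $P_j^n\to P^n$ on rectangles. Hence convergence holds on all measurable sets. The second moments of $T$ under $P_j^n$ are bounded, so
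$$
|\mathbb E_PT-y|\le\varepsilon,\qquad\operatorname{Var}_P(T)\le\beta^2 .
$$

For $P,P'\in K$, let $\mu$ be the midpoint of the two means of $T$, and let $\delta$ be the distance between them. Apply Cauchy–Schwarz to
$$
\int(T-\mu)\big(\sqrt{dP^n}+\sqrt{dP'^n}\big)\big(\sqrt{dP^n}-\sqrt{dP'^n}\big).
$$
With $D=D(P,P')$, this gives $\delta^2\le nD^2(\beta^2+\delta^2/4)$. Thus $\delta\le\sqrt n\,\beta D\,(1-nD^2/4)^{-1/2}$ when $nD^2<4$.

Summing over increasingly fine partitions of a submodel in $K$ yields
$$
|y-y'|\le2\varepsilon+\sqrt n\,\beta\,d(P,P') \tag{13}
$$
for all pairs in $\Gamma$ with $d(P,P')<\infty$. This proves $V_n(\varepsilon)\ge v(\varepsilon)^2$.

**Construction of a surrogate.** Suppose that $L>0$, $\varepsilon'\ge0$, and
$$
|y-y'|\le2\varepsilon'+L\,d(P,P')\quad\text{for all pairs in }\Gamma. \tag{14}
$$
We claim that, for every $\varepsilon''>\varepsilon'$, some cylinder functional satisfies
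$$
|\phi-\psi|<\varepsilon''\quad\text{and}\quad\|\dot\phi_P\|_P\le L\quad\text{on }\mathcal P. \tag{15}
$$
Let $M=\sup|\psi|$. On $K$, define
$$
a(P)=\max_{(P,y)\in\Gamma}y-\varepsilon'',\qquad b(P)=\min_{(P,y)\in\Gamma}y+\varepsilon'',\qquad\rho(P)=L .
$$
Off $K$, put $a=-M-\varepsilon''$, $b=M+\varepsilon''$ and $\rho=\infty$. Compactness of $\Gamma$ gives the semicontinuity required in Theorem 1.

A nonconstant submodel with $\int_\gamma\rho<\infty$ lies in $K$, because the complement of $K$ is open. Condition (i) of Theorem 1 follows from (14) for submodels in $K$, and it is immediate for all other submodels. This proves (15).

**The two limits.** For $\varepsilon>\varepsilon_0$, the pairs in $\Gamma$ with $|y-y'|\ge2\varepsilon$ form a compact set on which $P\ne P'$. Since $d\ge D$ and $D$ is lower semicontinuous, $d$ is bounded away from zero on this set. Hence $v(\varepsilon)<\infty$. The function $v$ is convex, so it is continuous on $(\varepsilon_0,\infty)$.

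Choose $\varepsilon_0<\varepsilon'<\varepsilon''<\varepsilon$ and $L>v(\varepsilon')$. Then (14) holds. By (3) and (15), the estimator $\phi(\widehat P_n)$ has absolute bias at most $\varepsilon$ for $\psi$ when $n$ is large. Its mean squared error for $\phi$ is at most $(L^2+o(1))/n$, uniformly on $\mathcal P$.

Let $L\downarrow v(\varepsilon')$ and then $\varepsilon'\uparrow\varepsilon$. Both sequences in the theorem therefore have limit superior at most $v(\varepsilon)^2$.

For the remaining lower bound, suppose that $T$ has risk at most $C/n$ for a surrogate within $\varepsilon$ of $\psi$. Its absolute bias for $\psi$ is at most $\varepsilon+\sqrt{C/n}$. The lower bound above gives $C\ge v(\varepsilon+\sqrt{C/n})^2$. Continuity of $v$ completes the proof of Theorem 6. ∎

**Proof of Corollary 6.1.** An estimator with maximal risk $R$ satisfies (13) with $\varepsilon=\beta=\sqrt R$. Hence $R_n(\psi)\ge\tau_n^2\ge\varepsilon_0^2$. Theorem 6 gives $\limsup R_n(\psi)\le\varepsilon^2$ for every $\varepsilon>\varepsilon_0$.

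By the definition of $\tau_n$, condition (14) holds with $\varepsilon'=\tau_n$ and $L=\sqrt n(\tau_n+\eta)$, for every $\eta>0$. Take $\varepsilon''=\tau_n+\eta$ in (15). Theorem 2(i) then gives $B_n(\psi)\le2(\tau_n+\eta)^2$ for every prior on $\mathcal P$. Let $\eta\to0$, and apply Theorem 3 for the last assertion. ∎
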